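# The limits of weakly consistent pricing in repeated posted-price auctions with a strategic buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic horizon-independent pricing against a strategic buyer with a fixed private valuation and a known, strictly decreasing, summable discount sequence $\{\gamma_t\}$. Drutsa proved that regret $O(\log\log T)$ is attainable for every geometrically concave discounting. He also proved that a weakly consistent algorithm attains it for geometric discounting with rate above $(\sqrt5-1)/2$. We show that these two results cannot be combined, and we locate the boundary.

If $\sum_t\gamma_{t+2}/\gamma_t$ diverges, a no-regret weakly consistent algorithm exists. If it converges and a separation condition holds, every weakly consistent algorithm has linear regret. The condition is automatic when $\gamma_{t+1}\le\gamma_t/2$ for all $t$, so the impossibility covers $\gamma_t=1/t!$.

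For separated geometrically concave sequences satisfying two regularity assumptions, we also find the optimal order of the regret. It is $\sqrt T$ for $\gamma_t=(2^t\,t!)^{-1/2}$, and every power $T^c$ with $0<c<1$ occurs.

## 1 Introduction

A seller who meets the same buyer many times, as an ad exchange often does, can learn his valuation from his purchases. The buyer knows this and may misreport to obtain better prices. Amin et al. [1] modeled the situation as a repeated posted-price auction in which the buyer discounts his future surplus. Drutsa [2, 3] showed that the horizon-independent algorithm PRRFES has regret $O(\log\log T)$ whenever the discounting is geometrically concave, that is, whenever the ratios $\gamma_{t+1}/\gamma_t<1$ do not increase.

PRRFES can cut a rejected price and later charge more than that price. *Weakly consistent* algorithms never reverse a price change in this way, and [2] asked whether such an algorithm can be no-regret. The answer in [3, 4] is positive for geometric discounting with rate above $(\sqrt5-1)/2$. A footnote in [3] suggests that non-geometric discounting can be treated as it was for PRRFES. Our goal is to determine how far the positive answer extends. Throughout, algorithms are deterministic and horizon-independent, and discounts are strictly decreasing and summable.

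*The first contribution* is a lower bound for the whole class of weakly consistent algorithms (Theorem 1). It gives linear regret when $\sum_t\gamma_{t+2}/\gamma_t<\infty$. Thus, for $\gamma_t=1/t!$, weak consistency raises the regret from $O(\log\log T)$ to $\Omega(T)$. The bound assumes that the discount sequence is *separated* (Definition 1). Among geometrically concave sequences for which the series converges, this excludes only a null set of values of the first few discounts.

*The second contribution* is the converse, which needs neither separation nor concavity. If the series diverges, a no-regret weakly consistent algorithm exists (Theorem 2). This covers every geometric rate in $(0,1)$ and the telescoping sequence $1/(t(t+1))$.

*The third contribution* is the optimal order of the regret near the boundary (Theorem 3). For separated geometrically concave sequences whose ratios are cube-summable and satisfy a doubling condition, this order is
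$$\max_{t\le T}\ t\,\exp\Big(-\sum_{s\le t}(\gamma_{s+1}/\gamma_s)^2\Big)+\log T .$$
The first term is a lower bound at all large horizons, and the second at infinitely many.

## 2 Preliminaries

### 2.1 Setup of the auctions

At round $t=1,\dots,T$ the seller offers a price $p_t\ge0$, which the buyer accepts ($a_t=1$) or rejects ($a_t=0$). A pricing algorithm $\mathcal A$ computes $p_t$ from $a_1,\dots,a_{t-1}$. It may depend on the discount sequence $\boldsymbol\gamma=\{\gamma_t\}_{t\ge1}$, which is positive, strictly decreasing and summable. It may not depend on $T$.

The buyer has a valuation $v\in[0,1]$, knows $\mathcal A$ and $T$, and maximizes $\sum_{t\le T}\gamma_ta_t(v-p_t)$. Along his optimal strategy we put
$$\mathrm{SReg}(T,\mathcal A,v,\boldsymbol\gamma)=\sum_{t\le T}(v-a_tp_t),\qquad R(T)=\sup_{v\in[0,1]}\mathrm{SReg}(T,\mathcal A,v,\boldsymbol\gamma).$$
All our results hold however he breaks ties. The algorithm is *no-regret* if $R(T)=o(T)$. It *has linear regret* if $\mathrm{SReg}=\Omega(T)$ for some fixed $v$. Implied constants may depend on $\mathcal A$ and $\boldsymbol\gamma$.

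### 2.2 Notation and auxiliary definitions

We identify $\mathcal A$ with an infinite binary tree. A node $\mathfrak n$ carries a price $p^{\mathfrak n}$. Acceptance leads to its child $\mathfrak r(\mathfrak n)$ and rejection to $\mathfrak l(\mathfrak n)$. A valuation *reaches* $\mathfrak n$ if, for all large $T$, all of its optimal strategies pass through $\mathfrak n$. Put
$$\Gamma_t=\sum_{s\ge t}\gamma_s,\qquad \alpha_t=\frac{\gamma_{t+1}}{\gamma_t},\qquad \rho_t=\frac{\gamma_{t+2}}{\gamma_t},\qquad \sigma_t=\frac{\Gamma_{t+2}}{\gamma_t}.$$
The sequence is *geometrically concave* if $\alpha_t$ is non-increasing. In that case
$$\Gamma_{t+k}\le\frac{\gamma_{t+k}}{1-\alpha_t}\le\frac{\gamma_t\alpha_t^k}{1-\alpha_t},\qquad \alpha_{t+1}^2\le\rho_t\le\alpha_t^2. \tag{1}$$

**Definition 1.** Round $t$ is *patient* if $\Gamma_{t+1}>\gamma_t$. The sequence $\boldsymbol\gamma$ is *separated* if there is $m\ge1$ such that

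- no round $t\ge m$ is patient, and
- $\sum_t\gamma_ta_t\ne\sum_t\gamma_ta'_t$ whenever $\mathbf a,\mathbf a'\in\{0,1\}^{\mathbb N}$ differ at some round before $m$.

The second requirement only rules out exact coincidences involving the early discounts.

**Lemma 1.** (a) A sequence without patient rounds is separated. In particular, this holds if $\alpha_t\le1/2$ for all $t$.

(b) Let $\alpha_t\to0$ and let $m$ be large enough. With $\gamma_m,\gamma_{m+1},\dots$ fixed, the sequence is separated for Lebesgue-almost every choice of $(\gamma_1,\dots,\gamma_{m-1})$.

All proofs are in Appendix A.

### 2.3 Background on pricing algorithms

**Definition 2** ([2]). An algorithm is *weakly consistent*, written $\mathcal A\in\mathbf{WC}$, if the following holds at every node $\mathfrak n$.

- If $p^{\mathfrak r(\mathfrak n)}\ne p^{\mathfrak n}$, all prices in the subtree rooted at $\mathfrak r(\mathfrak n)$ are at least $p^{\mathfrak n}$.
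- If $p^{\mathfrak l(\mathfrak n)}\ne p^{\mathfrak n}$, all prices in the subtree rooted at $\mathfrak l(\mathfrak n)$ are at most $p^{\mathfrak n}$.

We use two immediate consequences, valid along any path.

- **(W1)** The price rises only after an acceptance and falls only after a rejection.
- **(W2)** If $p_t=p$ and some later price is below $p$, then the first price change after round $t$ is a decrease, and all prices from round $t$ on are at most $p$.

PRRFES is not weakly consistent. Its $O(\log\log T)$ bound for geometrically concave sequences is [3, Theorem 1 and Lemma 1]. Its variant prePRRFES is weakly consistent and never lowers the price. It has regret $O(\log\log T)$ for $\gamma_t=\gamma^{t-1}$ with $\gamma>(\sqrt5-1)/2$ [3, Theorem 2].

On the negative side, a weakly consistent algorithm has linear regret if its first price lies in $(0,1)$ and, along some path, the price drops below the first price and then drops further [3, Lemma 2]. Our algorithms start at $0$ or $1$, so that lemma does not apply to them.

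### 2.4 Related work

Kleinberg and Leighton [6] obtained the rate $\Theta(\log\log T)$ for a truthful buyer. Strategic buyers were studied in [1, 7] with a known horizon, and in [2, 3, 4] with an unknown one.

Later work improved the dependence on $T_\gamma=1/(1-\gamma)$ under geometric discounting. Haghtalab et al. [5] obtained regret $O(\log T+T_\gamma\log T_\gamma)$. Zuo [9] obtained $O(T_\gamma)$ with menus in place of posted prices. Neither imposes weak consistency.

The closest results are those of [2, 3, 4], whose linear lower bounds concern proper subclasses of $\mathbf{WC}$. We know of no earlier lower bound for the whole class beyond those valid for all algorithms.

## 3 A lower bound for weakly consistent pricing

The bound rests on two restrictions. First, a buyer may pay more than his valuation in return for lower prices later, but by (W1) this reward is at least two rounds away.

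**Lemma 2.** Let $\mathcal A\in\mathbf{WC}$ and $v>0$. At a round $t\le T$, the strategic buyer

(a) rejects every price above $v(1+\sigma_t)$;

(b) accepts the price $0$, provided round $t$ is not patient.

Second, the seller cannot post a price inside an interval of valuations that she has not yet told apart. The next lemma applies the argument of [3, Lemma 2] at an arbitrary node instead of the root.

**Lemma 3.** An algorithm $\mathcal A\in\mathbf{WC}$ has linear regret in each of the following cases.

(a) All valuations in an open interval $I\subset(0,1)$ reach a node $\mathfrak n$, and $p^{\mathfrak n}\in I$.

(b) The round of a node $\mathfrak n$ is not patient, and some valuation $v>p^{\mathfrak n}$ reaches $\mathfrak l(\mathfrak n)$.

Suppose that all valuations in $(0,b)$ have behaved identically up to a non-patient round $t$. By Lemma 3, the seller must offer either $0$ or at least $b$. By Lemma 2, the valuations below $b/(1+\sigma_t)$ then behave identically again and pay nothing. Separation lets us start this induction.

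**Proposition 1.** Let $\boldsymbol\gamma$ be separated with index $m$, and suppose that $\mathcal A\in\mathbf{WC}$ does not have linear regret. Then there exist $b\in(0,1]$, $T_0$, and a path $\mathfrak z_1,\mathfrak z_2,\dots$ from the root on which nothing is paid, with the following properties. From round $m$ on, the path accepts exactly the zero prices. For every $t\ge m$, with $b_t=b\prod_{s=m}^{t-1}(1+\sigma_s)^{-1}$:

(i) if $v\in(0,b_t)$ and $T\ge\max\{T_0,t\}$, every optimal strategy passes through $\mathfrak z_t$;

(ii) $p^{\mathfrak z_t}\notin(0,b_t)$.

If $m=1$, one can take $b=T_0=1$.

**Theorem 1.** Let $\boldsymbol\gamma$ be separated. Every $\mathcal A\in\mathbf{WC}$ satisfies
$$R(T)=\Omega\Big(\max_{t\le T}\ t\prod_{s\le t}(1+\sigma_s)^{-1}\Big).$$
If moreover $\sum_t\rho_t<\infty$, every $\mathcal A\in\mathbf{WC}$ has linear regret.

The sequences $1/t!$ and $2^{-t^2}$ are geometrically concave and satisfy both hypotheses. Hence no weakly consistent algorithm is no-regret for them, although PRRFES has regret $O(\log\log T)$.

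**Corollary 1.** (a) If $\boldsymbol\gamma$ is separated, every no-regret $\mathcal A\in\mathbf{WC}$ lowers its price infinitely often along some path.

(b) For every $\mathcal A\in\mathbf{WC}$ there is $\gamma_0>0$ such that $\mathcal A$ has linear regret for each geometric discounting with rate $\gamma\in(0,\gamma_0)$.

Part (a) shows that the never-decreasing design of [3] fails for all separated sequences, including geometric ones with $\gamma\le1/2$. In [3] it is also observed that prePRRFES fails against a myopic buyer, and suggested that consistency is to blame. Part (b) confirms this for nearly myopic buyers.

## 4 No-regret weakly consistent pricing

We first construct a no-regret algorithm whenever $\sum_t\rho_t=\infty$. We then add an opening stage that matches Theorem 1 up to a constant factor and an additive $O(\log T)$, for a regular class of sequences.

### 4.1 Rebate Search

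Section 3 leaves one way to learn: ask the buyer to overpay, and reward him two rounds later. Paying above the valuation in exchange for cheap goods also appears in the "big deal" pricing of [8]. Here it serves as a repeated test. As in [5, 9], we delay the use of each answer, and as in [9], we punish departures from a prescribed pattern.

The algorithm *Rebate Search* (RS) takes a starting round $s$, a ceiling $h_1\in(0,1]$, and test rounds $s<t_1<t_2<\cdots$ satisfying
$$t_{k+1}\ge t_k+4,\qquad \Gamma_{t_{k+1}}\le\gamma_{t_k+2}/2. \tag{2}$$
It offers the floor $f_1=0$ in rounds $s,\dots,t_1-1$. Phase $k$ has a floor $f_k$, a ceiling $h_k$ and a width $W_k=h_k-f_k$. Its prices are:

| round | $t_k$ (test) | $t_k+1$ | $t_k+2$ | $t_k+3,\dots,t_{k+1}-1$ |
|---|---|---|---|---|
| test accepted | $h_k$ | $h_k$ | $f_k$ | $f_k$ |
| test rejected | $h_k$ | $h_k$ | $h_k$ | $f_k$ |

The next phase uses
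$$(f_{k+1},h_{k+1})=\begin{cases}(f_k+W_k/3,\ h_k)&\text{if the test was accepted,}\\ (f_k,\ h_k-\rho_{t_k}W_k/3)&\text{if it was rejected.}\end{cases}$$

Outside the test rounds, the buyer is expected to reject the ceiling and accept the floor. Anything else is a *deviation* and ends the search.

- If he accepts the ceiling, it is offered forever.
- If he rejects the floor, it is repeated until he accepts it once. The current ceiling is then offered forever.

RS is weakly consistent. Its price falls only from a ceiling after a rejection, and rises only from a floor after an acceptance. All prices from phase $k$ on lie in $[f_k,h_k]$.

**Proposition 2.** Suppose that a strategic buyer with $v\in(0,h_1]$ enters RS. Whenever $t_k\le T$, he arrives at phase $k$ without deviating, and $f_k<v\le h_k$. If $t_{k+1}\le T$ and he accepts test $k$, then
$$h_k-v\le\tfrac32\rho_{t_k}W_k. \tag{3}$$
The regret in rounds $t_1,\dots,T$ is at most $\sum_{k:\,t_k\le T}(3+n_kW_k)$, where $n_k$ is the number of rounds of phase $k$ up to $T$.

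Each test multiplies the width by at most $1-\rho_{t_k}/3$. It therefore suffices to choose test rounds of density zero along which the series still diverges.

**Theorem 2.** If $\sum_t\rho_t=\infty$, then RS with $s=1$, $h_1=1$ and suitable test rounds is no-regret.

Combining Theorems 1 and 2 with (1) gives the criterion.

**Corollary 2.** For a separated sequence, a no-regret weakly consistent algorithm exists if and only if $\sum_t\gamma_{t+2}/\gamma_t=\infty$. If the sequence is also geometrically concave, this is equivalent to
$$\sum_t(\gamma_{t+1}/\gamma_t)^2=\infty.$$

### 4.2 Optimal pricing near the boundary

We now consider geometrically concave sequences such that, for some $\kappa>0$,
$$\sum_t\alpha_t^3<\infty\qquad\text{and}\qquad\alpha_{2t}\ge\kappa\alpha_t\ \text{ for all }t. \tag{4}$$
This class includes $\alpha_t\asymp t^{-\beta}$ for every $\beta>1/3$, so it extends to both sides of the boundary $\beta=1/2$.

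To match Theorem 1, the seller must test the low valuations in every round, at almost the full strength $\rho_t$. We use a descending price, as in the algorithm Monotone of [1], and combine it with a rebate.

Fix an integer $K>9/\kappa^2$ and define $\delta>0$ by $(1+2\delta)^K=5/4$. Choose $N$ with $\delta N\ge4$ and $\alpha_N<1/4$. Put
$$q_N=1,\qquad q_{t+1}=(1-d_t)q_t,\qquad d_t=\rho_t(1-4\alpha_t)\quad(t\ge N).$$
The algorithm *Descending Rebate Search* (DRS) works as follows.

1. Before round $N$, it offers $1$ and ignores the answers.
2. From round $N$ on, it offers $q_t$ at round $t$ until the first acceptance, at a round $\tau$.
3. At round $\tau+1$ it offers $q_\tau$ again. If this is accepted, it offers $q_\tau$ forever.
4. Otherwise it runs RS with $s=\tau+2$, $h_1=q_\tau$ and $t_{k+1}=\lceil(1+\delta)t_k\rceil$, where $t_0=\tau$.

Condition (2) follows from (1) and the choice of $N$. DRS is weakly consistent because RS is, and because each decrease from $q_t$ follows a rejection and no later price exceeds $q_t$.

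The step $d_t$ is small enough that the descent does not pass the buyer's valuation.

**Proposition 3.** If $N\le t\le T-1$ and the strategic buyer has rejected $q_N,\dots,q_{t-1}$ in DRS, then $v\le q_t$.

The tests in step 4 cost $O(\log T)$. This cost is unavoidable, because a rejection conveys only a bounded amount of information on average. The proof adapts the interval-splitting argument of [6].

**Proposition 4.** Let $\boldsymbol\gamma$ be separated and geometrically concave, with $\alpha_t\le t^{-\beta}$ for some $\beta>0$ and all large $t$. Then no $\mathcal A\in\mathbf{WC}$ has $R(T)=o(\log T)$.

**Theorem 3.** Let $\boldsymbol\gamma$ be geometrically concave and satisfy (4). Put
$$\Phi(T)=\max_{t\le T}\ t\,\exp\Big(-\sum_{s\le t}\alpha_s^2\Big).$$

(a) DRS has $R(T)=O(\Phi(T)+\log T)$.

(b) If $\boldsymbol\gamma$ is separated, every $\mathcal A\in\mathbf{WC}$ has $R(T)=\Omega(\Phi(T))$ and $\limsup_T R(T)/\log T>0$.

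All sequences in the following table are separated by Lemma 1(a). PRRFES has regret $O(\log\log T)$ for each of them.

| Discounting | Optimal order of regret in $\mathbf{WC}$ |
|---|---|
| $\gamma_t=1/t!$ | $T$ |
| $\alpha_t^2=\min\{1/4,\ c/((t+1)\ln(t+1))\}$, $c>0$ | $T/(\ln T)^c$ |
| $\alpha_t^2=\min\{1/4,\ c/t\}$, $0<c<1$ | $T^{1-c}$ |
| $\gamma_t=(2^t\,t!)^{-1/2}$ | $\sqrt T$ |
| $\alpha_t^2=\min\{1/4,\ c/t\}$, $c\ge1$ | $\log T$ (lower bound for infinitely many $T$) |

## 5 Conclusions

For separated discount sequences, the series $\sum_t\gamma_{t+2}/\gamma_t$ decides whether a no-regret weakly consistent algorithm exists. Within the geometrically concave class, where unconstrained pricing always achieves $O(\log\log T)$, the optimal weakly consistent regret can be logarithmic, linear, or any power in between. We do not know whether the criterion remains true for the exceptional geometrically concave sequences that are not separated.

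## A Deferred proofs

The continuation of an optimal strategy from any node on its path is itself optimal. Since the buyer can always reject everything, its surplus
$$u_s=\sum_{j=s}^T\gamma_ja_j(v-p_j)$$
is non-negative. Summation by parts gives, for $1\le t\le T$,
$$\sum_{s=t}^T(v-a_sp_s)=v\sum_{s=t}^T(1-a_s)+\frac{u_t}{\gamma_t}+\sum_{s=t+1}^Tu_s\Big(\frac1{\gamma_s}-\frac1{\gamma_{s-1}}\Big). \tag{A.1}$$
This is the usual split into lost trade and buyer's rent (compare [9]). Every term on the right is non-negative.

### A.1 Proofs from Section 2

#### A.1.1 Proof of Lemma 1

For (a), take $m=1$. If all $\alpha_t\le1/2$, then $\Gamma_{t+1}\le\gamma_t$ for all $t$.

For (b), only finitely many rounds are patient. Take $m$ beyond them and let
$$E=\Big\{\sum_{t\ge m}e_t\gamma_t:\ e_t\in\{-1,0,1\}\Big\}.$$
For every $k$, this set is covered by $3^k$ intervals of length $2\Gamma_{m+k}$. Since $\alpha_t\to0$, we have $3^k\Gamma_{m+k}\to0$, so $E$ is null.

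Separation can fail only if $\sum_{t<m}e_t\gamma_t\in E$ for some nonzero $e\in\{-1,0,1\}^{m-1}$. Each of these finitely many conditions defines a null set. ∎

### A.2 Proofs from Section 3

#### A.2.1 Proof of Lemma 2

(a) If the buyer accepts $q>v(1+\sigma_t)$, the next price is at least $q>v$ by (W1). His surplus from round $t$ on is then at most $\gamma_t(v-q)+v\Gamma_{t+2}<0$.

(b) Accepting yields at least $\gamma_tv$. Rejecting yields at most $v\sum_{s=t+1}^T\gamma_s<v\Gamma_{t+1}\le\gamma_tv$. ∎

#### A.2.2 Proof of Lemma 3

Let $p=p^{\mathfrak n}$ and let $t$ be the round of $\mathfrak n$. For a fixed valuation that reaches $\mathfrak n$, the rounds before $t$ contribute a constant to the regret.

Suppose that some $v>p$ reaches $\mathfrak n$ and, for all large $T$, later meets a price below $p$. By (W2), each round from $t$ on costs the seller at least $v-p$, so the regret is linear. We use this observation in both parts.

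(a) If no price in the subtree of $\mathfrak n$ is below $p$, a valuation $v\in I$ with $v<p$ buys nothing from round $t$ on. The regret is then linear.

Otherwise, take a shallowest node of this subtree with a price $p'<p$, and let $t'$ be its round. By (W2), all prices on the way to it from $\mathfrak n$ equal $p$. Choose $v\in I$ with
$$0<(v-p)\Gamma_t<\gamma_{t'}(p-p').$$
For $T\ge t'$, going to that node and accepting yields at least $\gamma_{t'}(p-p')$. A continuation with no price below $p$ yields at most $(v-p)\Gamma_t$. So this buyer meets a price below $p$.

(b) Accepting at $\mathfrak n$ yields at least $\gamma_t(v-p)$. Rejecting and never meeting a price below $p$ yields less than $\Gamma_{t+1}(v-p)\le\gamma_t(v-p)$. Since the buyer rejects, he meets a price below $p$. ∎

#### A.2.3 Proof of Proposition 1

For $\mathbf a\in\{0,1\}^{\mathbb N}$ put $X(\mathbf a)=\sum_t\gamma_ta_t$ and $P(\mathbf a)=\sum_t\gamma_ta_tp_t$. In the product topology, the set $Z=\{P=0\}$ is nonempty and compact, and $X$ is continuous. Let $X_0=\max_ZX$. By separation, all maximizers have the same first $m-1$ decisions. These define $\mathfrak z_1,\dots,\mathfrak z_m$. We continue the path by accepting exactly the zero prices.

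We first prove (i) for $t=m$. If $m=1$, it holds with $b=T_0=1$. In general, suppose that no $b$ and $T_0$ work. Then there are positive $v_k\to0$, horizons $T_k\to\infty$, and optimal strategies $\mathbf a^k$ that avoid $\mathfrak z_m$. Pad them with rejections and pass to a subsequence converging to some $\mathbf a$.

Comparison with a truncated maximizer gives
$$v_kX(\mathbf a^k)-P(\mathbf a^k)\ge v_k(X_0-\Gamma_{T_k+1}).$$
Hence $P(\mathbf a^k)\to0$ and $X(\mathbf a^k)\ge X_0-\Gamma_{T_k+1}$. It follows that $\mathbf a\in Z$ and $X(\mathbf a)=X_0$. But $\mathbf a$ avoids $\mathfrak z_m$, a contradiction.

Now assume (i) at some $t\ge m$. Lemma 3(a) gives (ii) at $t$. Let $0<v<b_{t+1}$, so that $v(1+\sigma_t)<b_t$. By Lemma 2, the buyer accepts at $\mathfrak z_t$ if the price is $0$, and rejects if it is at least $b_t$. This proves (i) at $t+1$. ∎

#### A.2.4 Proof of Theorem 1

Both claims are immediate if $\mathcal A$ has linear regret, so assume that it does not and apply Proposition 1. Let $T\ge T_0$ and $\max\{m,2\}\le t\le T$. The valuation $b_t/2$ pays nothing before round $t$. By (A.1), the remaining rounds have non-negative total regret. Therefore
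$$R(T)\ge\frac{(t-1)b_t}2\ge\frac b4\,t\prod_{s\le t}(1+\sigma_s)^{-1}.$$
The finitely many smaller values of $t$ affect only the constant.

For $t\ge m$ we have $\Gamma_{t+2}\le2\gamma_{t+2}$, so $\sigma_t\le2\rho_t$. If $\sum_t\rho_t<\infty$, then $b_\infty=\lim b_t$ is positive. For all large $T$, the valuation $b_\infty/2$ pays nothing before round $T$. Its regret is linear, contrary to our assumption. ∎

#### A.2.5 Proof of Corollary 1

(a) Suppose that the price falls only finitely often along the path of Proposition 1. Positive prices are rejected on this path, so by (W1) the price equals a constant $q$ from some round $t\ge m$ on.

Take $v\in(0,b_t)$, with $v<q/2$ if $q>0$. Since $\sigma_s<1$ for $s\ge m$, Lemma 2 shows that for all large $T$ this buyer stays on the path to the end. He pays nothing, a contradiction.

(b) For $\gamma\le1/2$ we have $m=1$ and $\sigma_t=\sigma:=\gamma^2/(1-\gamma)\le1/2$. The path that accepts exactly the zero prices does not depend on $\gamma$.

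Suppose that this path contains a price $q\in(0,1)$, at some round $t$. For all small $\gamma$ we have $q<(1+\sigma)^{1-t}=b_t$. Then (ii) fails, so the regret is linear.

Otherwise every price on the path is $0$ or at least $1$. By Lemma 2, the valuation $1/2$ follows the path and pays nothing. ∎

### A.3 Proofs from Section 4.1

#### A.3.1 Proof of Proposition 2

Suppose that the current floor and ceiling satisfy $f<v\le h$, as they do initially.

Rejecting the floor at round $j$ yields at most $\gamma_{j+1}(v-f)$ from then on. Accepting it yields at least $\gamma_j(v-f)$. So the floor is always accepted.

Consider a phase $k$ with $t_k+3\le T$. Write $t=t_k$, $\rho=\rho_t<1$ and $W=h-f$. Accepting the ceiling outside the test yields at most $0$. Complying yields at least $\gamma_{t+3}(v-f)>0$. Thus, after either answer to the test, an optimal continuation does not deviate in this phase.

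After either answer, the optimal surplus from round $t_{k+1}$ on lies in $[0,\Gamma_{t_{k+1}}(v-f)]$, because all later prices are at least $f$. By (2), the advantage of accepting the test over rejecting it is therefore
$$\gamma_t\big[(v-h)+\rho(v-f)\big]+e,\qquad |e|\le\tfrac12\gamma_t\rho(v-f).$$

If the buyer accepts, then $h-v\le\frac32\rho(v-f)$. This gives (3). It also gives $W\le\frac52(v-f)$, so $v>f+W/3$.

If he rejects, then $h-v\ge\frac12\rho(v-f)$. Hence $h-v\ge\rho W/(2+\rho)\ge\rho W/3$.

In both cases $f_{k+1}<v\le h_{k+1}$, which completes the induction.

The first three rounds of any phase cost at most $3$ in total. Every further round of phase $k$ is a sale at $f_k$ and costs at most $W_k$. This also covers a last phase with at most three rounds. ∎

#### A.3.2 Proof of Theorem 2

We construct test rounds that satisfy (2), with $t_{k+1}-t_k\to\infty$ and $\sum_k\rho_{t_k}=\infty$.

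If $\limsup\rho_t>0$, take a sufficiently sparse sequence of rounds on which $\rho_t$ is bounded away from zero.

Otherwise $\rho_t\le1/8$ for all large $t$, and then
$$\Gamma_{t+4}\le2(\gamma_{t+4}+\gamma_{t+5})\le4\gamma_{t+4}\le\gamma_{t+2}/2.$$
So (2) holds if the tests start late and are at least four rounds apart. For each $j\ge4$, the series $\sum_t\rho_t$ diverges on some residue class modulo $j$. For $j=4,5,\dots$ in turn, append a finite stretch of such a class on which the sum is at least $1$, starting at least $j$ rounds after the previous test.

With these test rounds, there are $o(T)$ phases up to round $T$. Moreover,
$$W_k\le\prod_{j<k}(1-\rho_{t_j}/3)\to0$$
uniformly in the buyer's answers. Proposition 2 now gives regret $o(T)$ uniformly over $v\in(0,1]$. For $v=0$ the regret is at most $0$. ∎

### A.4 Proofs from Section 4.2

#### A.4.1 Proof of Proposition 3

The claim holds at $t=N$. For the induction step, it suffices to show that a buyer with $q_{t+1}<v\le q_t$ accepts $q_t$ when $t\le T-2$.

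Accepting, rejecting once, and then taking the price $0$ yields at least
$$\gamma_t(v-q_t)+\gamma_{t+2}v.$$
After a rejection at round $t$, the next price is $q_{t+1}$ and the following one is at least $q_{t+2}$. So rejecting yields at most
$$\gamma_{t+1}(v-q_{t+1})+\gamma_{t+2}(v-q_{t+2})+\Gamma_{t+3}q_t.$$
Since $\gamma_{t+1}<\gamma_t$ and $v>q_{t+1}$, the advantage of accepting is at least
$$\gamma_tq_t\big[-d_t+\rho_t(1-d_t)(1-d_{t+1})-\Gamma_{t+3}/\gamma_t\big].$$
By (1), we have $d_t,d_{t+1}\le\alpha_t^2$ and $\Gamma_{t+3}/\gamma_t\le2\alpha_t\rho_t$. The bracket is therefore at least
$$\rho_t\big[-(1-4\alpha_t)+1-2\alpha_t^2-2\alpha_t\big]=2\rho_t\alpha_t(1-\alpha_t)>0.\qquad∎$$

#### A.4.2 Proof of Proposition 4

Suppose that $R(T)=o(\log T)$. Then Proposition 1 applies, and neither case of Lemma 3 occurs. Fix $t_*\ge\max\{m,T_0,3\}$ such that $\alpha_t\le\min\{1/3,t^{-\beta}\}$ for $t\ge t_*$. We work in the subtree of $\mathfrak z_{t_*}$, with valuations in $I_*=(b_{t_*}/2,\,b_{t_*})$.

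*Step 1: thresholds.* For a node $\mathfrak n$ at round $t$ and a real $v$, let $V_{\mathfrak n}(v)$ be the supremum of the surplus over infinite continuations from $\mathfrak n$. This function is non-decreasing and $\Gamma_t$-Lipschitz. Since $\Gamma_{t+1}\le\gamma_t/2$, the continuous function
$$\gamma_t(v-p^{\mathfrak n})+V_{\mathfrak r(\mathfrak n)}(v)-V_{\mathfrak l(\mathfrak n)}(v)$$
increases with slope at least $\gamma_t/2$. Let $\theta_{\mathfrak n}$ be its zero.

For $v\in[0,1]$, truncation at a horizon $T\ge t$ lowers each continuation value by an amount in $[0,\Gamma_{T+1}]$. Consequently, if
$$|v-\theta_{\mathfrak n}|>2\Gamma_{T+1}/\gamma_t,$$
the buyer accepts at $\mathfrak n$ exactly when $v>\theta_{\mathfrak n}$.

*Step 2: cells.* Let $I\subset I_*$ be a nonempty open interval. Call $(I,\mathfrak n)$ a *cell* if, along the path from $\mathfrak z_{t_*}$ to $\mathfrak n$, the interval lies above the threshold at each acceptance and below it at each rejection. Every $v\in I$ then reaches $\mathfrak n$.

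Let $t$ be the round of $\mathfrak n$ and $j$ the number of rejections on this path. Put $w=|I|$ and $T=t+\lceil\ln(1/w)\rceil+2$. We claim that
$$R(T)\ge c\max\{j,\ tw\}, \tag{A.2}$$
where $c>0$ does not depend on the cell.

By (1), $2\Gamma_{T+1}/\gamma_t\le3^{t-T}\le w/9$. Let $v_1<v_2$ be the points of $I$ at distance $w/4$ from its ends. By Proposition 1(i) and Step 1, both pass through $\mathfrak n$ at horizon $T$.

Apply (A.1) to $v_2$ over all rounds. Each rejection contributes $v_2\ge b_{t_*}/2\ge w$. At an accepted round $s<t$, the buyer $v_2$ can imitate $v_1$, whose continuation surplus is non-negative. Thus $u_s\ge\gamma_sw/2$. The coefficient of $u_s$ in (A.1) is at least $(1-\alpha_1)/\gamma_s$, so this round contributes at least $(1-\alpha_1)w/2$. This proves (A.2).

*Step 3: one more rejection.* Take a cell $(I,\mathfrak n)$. By Lemma 3(a), $p^{\mathfrak n}\notin I$. If $p^{\mathfrak n}\le\inf I$, Lemma 3(b) forces $\theta_{\mathfrak n}\le\inf I$, so $(I,\mathfrak r(\mathfrak n))$ is also a cell. This cannot continue forever, since (A.2) would then give $R(T)=\Omega(T)$.

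After some acceptances we may therefore assume that $p^{\mathfrak n}\ge\sup I$. Let $t$ be the round of $\mathfrak n$, and put
$$M=\Big\lceil\frac{\ln(4/w)}{\beta\ln t}\Big\rceil.$$
By (1), $\Gamma_{t+M}\le\frac38\gamma_tw$. If a valuation in the lower half of $I$ accepts $M$ times in a row from $\mathfrak n$, then by (W1) its continuation surplus is at most
$$-\gamma_tw/2+\Gamma_{t+M}<0.$$
Hence no such valuation exceeds all the thresholds of $\mathfrak n,\mathfrak r(\mathfrak n),\dots,\mathfrak r^{M-1}(\mathfrak n)$.

Discard the thresholds themselves, and split the lower half of $I$ according to the first of these nodes whose threshold exceeds $v$. This gives at most $M$ open intervals. Each forms a cell with the corresponding node $\mathfrak l(\mathfrak r^i(\mathfrak n))$, which has exactly one more rejection. One of them has length at least $w/(2M)$.

*Step 4: iteration.* Start from $(I_*,\mathfrak z_{t_*})$ and repeat Step 3. We obtain cells $(I_j,\mathfrak n_j)$ with $j$ rejections and $p^{\mathfrak n_j}\ge\sup I_j$. Let $\tau_j\ge j$ be the round of $\mathfrak n_j$, and put $L_j=\ln(1/|I_j|)\ge\ln2$. Then
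$$L_{j+1}\le L_j+\ln\Big(2+\frac{6L_j}{\beta\ln\tau_j}\Big). \tag{A.3}$$

In particular $L_{j+1}\le L_j+O(\sqrt{L_j})$, so $L_j=O(j^2)$. The horizon $T_j=\tau_j+\lceil L_j\rceil+2$ is thus $O(\tau_j^2)$. Now (A.2) and $R(T)=o(\log T)$ give $j=o(\ln\tau_j)$.

Choose $j_0\ge1$ such that $\ln\tau_j\ge j$ for $j\ge j_0$. Then choose $A$ such that $L_{j_0}\le Aj_0$ and $\ln(2+6A/\beta)\le A$. Induction using (A.3) gives $L_j\le Aj=o(\ln\tau_j)$.

So $|I_j|=\tau_j^{-o(1)}$, and $T_j\le2\tau_j$ for large $j$. By (A.2), $R(T_j)\ge T_j^{1-o(1)}$, a contradiction. ∎

#### A.4.3 Proof of Theorem 3

(a) By (1), $d_t\ge\alpha_{t+1}^2-4\alpha_t^3$. Together with (4), this gives $q_t=O\big(\exp(-\sum_{s\le t}\alpha_s^2)\big)$. Hence
$$tq_t=O(\Phi(T))\qquad(N\le t\le T). \tag{A.4}$$

We may assume $v>0$ and $T\ge N+2$. If the buyer rejects $q_N,\dots,q_{T-2}$, then $v\le q_{T-1}$ by Proposition 3. The regret is then at most $Tv=O(\Phi(T))$.

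Otherwise he accepts at a round $\tau\le T-2$. Proposition 3 and Lemma 2(a) give
$$v\le q_\tau\le v(1+\sigma_\tau).$$
At round $\tau+1$, accepting yields at most $0$, while rejecting yields at least $\gamma_{\tau+2}v$. So he enters RS, and Proposition 2 applies. Since $\delta t_k\ge4$, we have $t_{k+1}\le(1+2\delta)t_k$ for all $k\ge0$.

Call phase $k$ *complete* if $t_{k+1}\le T$. We claim that the tests of $K$ consecutive complete phases cannot all be rejected. Suppose they are, and let $k$ be the first phase of the maximal run of rejected tests that contains them. Put $t'=t_{k-1}$. Then
$$h_k-v\le\tfrac94\rho_{t'}W_k. \tag{A.5}$$
For $k>1$, test $k-1$ was accepted, and (A.5) follows from (3) and $W_k=\frac23W_{k-1}$. For $k=1$, it follows from $h_1-v\le\sigma_\tau v\le\frac43\rho_\tau W_1$.

Since $\rho_{t'}<1/16$, inequality (A.5) gives $v-f_k\ge\frac34W_k$. The floor does not move during the run, so $W_j\ge v-f_k\ge\frac34W_k$ for $k\le j<k+K$. For these $j$ we also have $t_j+1\le\frac54t'+1\le2t'$. Hence, by (1) and (4),
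$$\rho_{t_j}\ge\alpha_{2t'}^2\ge\kappa^2\rho_{t'}.$$
The $K$ rejections therefore lower the ceiling by at least
$$K\kappa^2\rho_{t'}W_k/4>\tfrac94\rho_{t'}W_k.$$
By (A.5), this contradicts $v\le h_{k+K}$. The claim follows.

Each accepted test multiplies the width by $2/3$. Thus, whenever $t_k\le T$,
$$W_k\le q_\tau(2/3)^{k/K-1},\qquad n_k\le t_k\le\tau(5/4)^{k/K}.$$
Consequently
$$\sum_kn_kW_k\le\tfrac32\tau q_\tau\sum_k(5/6)^{k/K}=O(\tau q_\tau).$$
The rounds before $t_1$ cost at most $t_1v=O(\tau q_\tau)$, and there are $O(\log T)$ phases. Proposition 2 and (A.4) now give (a).

(b) By (1), $\sigma_s\le\alpha_s^2+\alpha_s^3/(1-\alpha_1)$. Since $\sum_s\alpha_s^3<\infty$,
$$\prod_{s\le t}(1+\sigma_s)^{-1}\ge\exp\Big(-\sum_{s\le t}\sigma_s\Big)=\Omega\Big(\exp\Big(-\sum_{s\le t}\alpha_s^2\Big)\Big).$$
Theorem 1 gives $R(T)=\Omega(\Phi(T))$.

Finally, monotonicity of $\alpha_t$ gives $t\alpha_t^3\le\sum_s\alpha_s^3$. So Proposition 4 applies with $\beta=1/4$. ∎
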